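# The sharp variance of the demixing estimate of a geometry based Independent Component Analysis algorithm, uniformly in sample size and dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a geometric Independent Component Analysis (ICA) algorithm with unmixed uniform input, Pitschel bounded the variance of the demixing estimate by $\mathcal O(N^{-2+2\beta})$, where $N$ is the sample size, $\beta\in(0,1)$, and the dimension $d$ is fixed. We show that the variance has exact order $d^3/N^2$ for all $N\ge 3d$, and we determine its leading term with a relative error $\mathcal O(d^{-1/17})$ that is uniform in $N$. If $d\to\infty$ and $N/d\to\infty$, at any speed, the variance is asymptotic to $\kappa d^3/N^2$ with an explicit constant $\kappa\approx18.89$. We also treat the removal of the margins by ranks, and hence arbitrary continuous sources. This step changes the leading term when $N$ is proportional to $d$.**

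***Index Terms*—independent component analysis, random linear program, ranks, Gaussian comparison**

## I. Introduction

Linear ICA asks for a matrix that turns $N$ observations in $\mathbb R^d$ into vectors with independent coordinates. The algorithm of [1] builds this matrix from hyperplanes that bound the sample. For unmixed uniform input and fixed $d$, Theorem III.4 of [2] states that the resulting estimate $W$ satisfies $\mathrm E\|W-\mathrm EW\|^2=\mathcal O(N^{-2+2\beta})$. That report leaves open the dependence on $d$, the effect of removing the margins, and the expectation of the unnormalized normal vector.

Each hyperplane is a linear programming estimator of a regression boundary. In fixed dimension, such estimators have limit laws at rate $1/N$ [3], [4], [5]. For two-sided uniform noise, Powell and Whitehouse [6] prove mean squared error bounds of order $N^{-2}$ with explicit dependence on $d$, and Yi and Neykov [7] prove error bounds of order $d\log d/N$ for many isotropic designs. The upper bound in our Lemma III.1 is of this known type. These results do not give the leading constant in growing dimension.

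Sharp high-dimensional results exist for neighbouring problems: robust regression with Gaussian design [8], the optimal value of random linear programs [9], [10], and universality for regularized regression [11] and for iterated perceptron programs [12] with $N$ proportional to $d$. Here we need the norm of the optimizer of an unregularized, non-Gaussian program. The ratio $N/d$ may be unbounded, and after ranking the constraints are dependent. To our knowledge, the leading term in this setting is new.

Our main result, Theorem III.8, reads
$$\mathrm E\|W-\mathrm EW\|^2=d\,\frac{12\rho^2}{\alpha^2+12\rho^2}\left(1+\mathcal O(d^{-1/17})\right),\qquad \alpha=\frac N{d-1},$$
where $\rho$ is determined by two scalar equations. The proof uses Gordon's inequality [13] in the manner of [9], [14]. The idea of splitting off large coordinates before a Lindeberg comparison is taken from Oymak and Tropp [15]. We add a localization of the dual variable that makes all errors independent of $N$, a coupling that reduces ranking to centering, and an explicit dual perturbation that determines the norm of the optimizer.

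Section II defines the estimate, Section III develops the results, and Section IV concludes. Three computations are placed in the appendix.

## II. The estimate and its relation to the algorithm

An iteration of the algorithm removes the margins and then fits one hyperplane per coordinate. As in [2], we study this iteration on unmixed input.

Let $d\ge2$, and let $S_1,\dots,S_N\in\mathbb R^d$ be i.i.d. with independent coordinates and continuous marginal distribution functions $F_k$. Let $R_{ik}$ be the rank of $S_{ik}$ among $S_{1k},\dots,S_{Nk}$. We distinguish two cases by a parameter $\theta$:
$$X_{ik}=2F_k(S_{ik})-1\quad(\theta=0),\qquad X_{ik}=\frac{2R_{ik}-1}{N}-1\quad(\theta=1).$$
For $\theta=0$ the $X_i$ are independent and uniform in $[-1,1]^d$, which is the setting of [2]. For $\theta=1$ the margins are removed empirically.

The optimal hyperplane $(p,c_j)$ in direction $j$ minimizes $c_j\ge0$ subject to $p_j=1$ and $p^TX_i\le c_j$ for all $i$. If several $p$ are optimal, we take the shortest. Row $j$ of $W$ is $w=p/\|p\|$. We write $\tilde p,\tilde w$ for these vectors with coordinate $j$ deleted.

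Fix $j$, put $m=d-1$ and $\alpha=N/m$, and order the sample by decreasing $X_{ij}$. Set
$$b_i=\tfrac\alpha2(1-X_{ij}),\qquad s_i=(i-\tfrac12)/m .$$
Let $B$ be the $N\times m$ matrix with rows $\sqrt3\,(X_i)_{\setminus j}$, and let $A$ be the same matrix formed with $\theta=0$. The entries of $A$ are i.i.d. uniform on $[-\sqrt3,\sqrt3]$ and independent of $b$. If $\theta=1$, then $b=s$.

The constraints say that $\frac\alpha2(1-c_j)\le f(\alpha\tilde p/\sqrt{12})$, where
$$f(x)=\min_i\,(b-Bx)_i .$$
Therefore
$$\hat x:=\alpha\tilde p/\sqrt{12}\quad\text{maximizes}\quad\min\{f(x),\alpha/2\}.\tag1$$

## III. Main results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for the all-ones vector, and $\Sigma$ for the probability simplex in $\mathbb R^N$. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. Positive constants $c,C$ may change from line to line. In the first lemma they are absolute.

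**Lemma III.1.** For integers $Cd\le n\le N$,
$$P(\|\tilde p\|>Cn/N)\le Ce^{-cn}.$$
Consequently, $\mathrm E\|\tilde w\|^4\le C\alpha^{-4}$ for all $N$ and $d$.

**Proof** As in [7], we use the $n$ points closest to the face. Since $f(0)\ge0$, (1) gives $B\hat x\le b$.

For a unit vector $v$, the variable $(Av)_i$ is symmetric, with variance 1 and fourth moment at most 3. The Paley–Zygmund inequality gives
$$P((Av)_i\ge\tfrac12)\ge\tfrac3{32}.\tag2$$
By the Vapnik–Chervonenkis inequality [16, Ch. 12], the empirical measure of $n$ rows is within $u$ of the true measure on all half-spaces, except with probability $8(en/d)^de^{-nu^2/32}$. Take $u=1/16$. Then, except with probability $Ce^{-cn}$, we have $\max_{i\le n}(Av)_i\ge\frac12$ for all unit $v$.

Let $\Delta_k$ be the Kolmogorov distance between the empirical and true laws of column $k$ of $A$. The definition of ranks and the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [16, Ch. 12] give
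$$\max_i|B_{ik}-A_{ik}|\le\sqrt{12}\,\Delta_k,\qquad P(\Delta_k>u)\le2e^{-2Nu^2}.\tag3$$
Thus $\mathrm Ee^{N\Delta_k^2}\le3$. The $\Delta_k$ are independent, so all rows of $B-A$ have norm at most $\frac14$, except with probability $3^me^{-N/192}$.

A binomial Chernoff bound gives $b_n\le2n/m$, except with probability $e^{-cn}$. On these three events $\|\hat x\|/4\le2n/m$, which proves the tail bound. The moment bound follows by integration, since $\|\tilde w\|\le\min\{1,\|\tilde p\|\}$. □

The leading term is expressed through the following quantities.

**Definition** For a function $\chi$ of $s\in[0,\alpha]$ and of some random variables, write $\langle\chi\rangle=\int_0^\alpha\mathrm E\chi\,\mathrm ds$. Put
$$V=(\tau+\rho G-s)_+,\qquad M=\langle V\rangle .$$
For $\alpha>2-\theta$, define $\tau\in\mathbb R$ and $\rho=\rho_\theta(\alpha)>0$ by
$$\langle 1_{\{V>0\}}\rangle=1,\qquad\langle V^2\rangle-\theta M^2/\alpha=\rho^2,\tag4$$
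and set $t_*=\tau-\theta M/\alpha$.

From now on we fix $\varepsilon>0$, assume $\alpha\ge2-\theta+\varepsilon$, and let constants depend on $\varepsilon$ only. By Proposition A.1, the solution of (4) exists and is unique, $t_*\le\alpha/2$, and $|\tau|,\rho,1/\rho,M,1/M\le C$.

Put $\ell=\log m$. We write $u\lesssim v$ for $u\le C\ell^Cv$. The letter $\delta$ denotes a positive deterministic quantity $\lesssim m^{-1/8}$, which may change from line to line. *With high probability* means with probability at least $1-Cm^{-1/2}$. When proving such a statement we may assume that $m$ is large.

The entries of $A$ are Lipschitz images of independent Gaussians. Hence any $\sigma$-Lipschitz function $Z$ of $A$ satisfies
$$P(|Z-\mathrm EZ|>u)\le2e^{-cu^2/\sigma^2}.\tag5$$
In particular, suppose that $\log K\lesssim m^{3/4}$. Then any $K$ functions with $\sigma\lesssim m^{-1/2}$ are simultaneously within $\delta$ of their means, with high probability.

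The next lemma shows that ranking acts essentially by centering the columns. Define
$$\mu=\theta\mathbf 1/N,\qquad D=B-A+\mathbf 1\mu^TA,\qquad L(x,\lambda)=\lambda^Ts-(\lambda-\mu)^TAx .$$

**Lemma III.2.** With high probability the following hold.

(i) $|b_i-s_i|\le m^{-1/4}(1+s_i)$ for all $i$.

(ii) For all $\lambda\in\Sigma$ and $x\in\mathbb R^m$,
$$|\lambda^T(b-Bx)-L(x,\lambda)|\le m^{-1/4}(1+\lambda^Ts)+m^{3/8}\|\lambda\|\|x\| .$$

(iii) Every $\lambda\in\Sigma$ supported on indices $i\le m^2$ satisfies $\sqrt m\,\|\lambda\|\le C(\sqrt\ell+\|B^T\lambda\|)$.

**Proof** Part (i) is trivial for $\theta=1$. For $\theta=0$, Bernstein's inequality for binomial variables bounds the failure probability at index $i$ by $2\exp(-c(m+i)/\sqrt m)$. Sum over $i$.

For (ii) it now suffices to show $\|D\|_{\rm op}\le m^{3/8}$. If $\theta=0$, then $D=0$. If $\theta=1$, then $D=\Pi(B-A)$, where $\Pi$ is the projection onto $\mathbf 1^\perp$. The columns $D_k$ are independent, and $\mathrm E\|D_k\|^4\le C$ by (3). Each column has exchangeable entries with sum zero, so
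$$\mathrm ED_kD_k^T=\frac{\mathrm E\|D_k\|^2}{N-1}\,\Pi .$$
Since $N>m$, it follows that
$$\mathrm E\|D\|_{\rm op}^4\le\sum_{k,l}\mathrm E(D_k^TD_l)^2\le Cm+\frac{Cm^2}{N-1}\le Cm .$$
Markov's inequality gives the claim.

For (iii) we use the restricted isometry theorem for subgaussian matrices [17, Thm. 9.2]. With $\nu=\lfloor cm/\ell\rfloor$ and except with probability $2e^{-cm}$, it gives
$$\tfrac12\|v\|\le\|A^Tv\|/\sqrt m\le\tfrac32\|v\|$$
for all $\nu$-sparse $v$ supported on $i\le m^2$. Following the usual argument, split $\lambda$ into blocks of $\nu$ entries in decreasing order. The norms of all blocks after the first sum to at most $\nu^{-1/2}$. Hence
$$\|A^T\lambda\|/\sqrt m\ge\tfrac12\|\lambda\|-2\nu^{-1/2}.$$
Also $\mathrm E\|A^T\mu\|^2\le1$, so $\|A^T\mu\|\le2$ with high probability, by (5). Thus $\|A^T\lambda\|\le\|B^T\lambda\|+2+m^{3/8}\|\lambda\|$, and (iii) follows. □

The next two proofs use the function $\Lambda=\Lambda(s,G,\xi)$ of Proposition A.1(iii), with parameters $r\le C$ and $\mathrm E\xi^2\le C$, and a law of large numbers. Let $\chi$ be one of
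$$V,\quad V^2,\quad \Lambda,\quad \Lambda^2,\quad \Lambda\cdot(s-rG-\xi).$$
As a function of $s$, it vanishes beyond $C(1+|G|)$. Its supremum and total variation are at most $C(1+|G|)^2(1+|\xi|)$. Put $n_0=\min\{N,m\lceil\ell\rceil\}$. For i.i.d. copies $(g_i,\xi_i)$ of $(G,\xi)$ and $n_0\le n\le N$, we get
$$\mathrm E\Big(\frac1m\sum_{i\le n}\chi(s_i,g_i,\xi_i)-\langle\chi\rangle\Big)^2\le\frac Cm.\tag6$$
Indeed, the variance and the Riemann sum error are $\mathcal O(1/m)$, and the omitted part of the integral is $\mathcal O(e^{-c\ell^2})$.

**Lemma III.3.** With high probability, all $x$ with $\|x\|\le\rho+1$ satisfy
$$f(x)\le t_*-c(\|x\|-\rho)^2+\delta .$$

**Proof** We first discretize, then compare with a Gaussian problem, and finally insert a test vector.

Rounding the coordinates of $x$ towards zero to multiples of $m^{-3}$ changes both sides by $\mathcal O(m^{-2})$. It therefore suffices to treat grid vectors. Write $x=x'+x''$, where $x'$ contains the coordinates of modulus larger than $m^{-3/8}$. There are at most $Cm^{3/4}$ of these. Group the grid vectors into classes according to $x'$ and $r=\|x''\|$. Since $r^2$ is a multiple of $m^{-6}$, the logarithm of the number of classes is $\lesssim m^{3/4}$.

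Let $\mathcal T$ be a minimal $m^{-2}$-net, in the 1-norm, inside the set
$$\{\lambda\in\Sigma:\ \|\lambda\|_\infty\le\ell/m,\ \lambda_i=0\text{ for }i>n_0\}.$$
Then $\log|\mathcal T|\lesssim m$. For $\lambda\in\mathcal T$, the vector $y=\lambda-\mu$ satisfies $\|y\|\lesssim m^{-1/2}$ and $\|y\|_\infty\lesssim m^{-1}$.

For a given class, let $Z$ be the maximum of $\min_{\lambda\in\mathcal T}L(x,\lambda)$ over the class. By Lemma III.2(ii) and (5), with high probability $f\le\mathrm EZ+\delta$ on every class.

Condition on the columns of $A$ in the support of $x'$, and put $\xi=Ax'$. Apply Proposition B.1 to the other columns, with variables $x''$ and $y$. It gives
$$\mathrm EZ\le\mathrm E\min_{\lambda\in\mathcal T}\left[\lambda^Ts-y^T(rg+\xi)+r\|h\|\|y\|\right]+\delta,\tag7$$
where $g\in\mathbb R^N$ and $h\in\mathbb R^m$ are standard Gaussian, independent of each other and of $\xi$. The $\xi_i$ are i.i.d. and symmetric. Hölder's inequality and $\mathrm E\xi_i^4\le3\|x'\|^4$ give $\mathrm E|\xi_i|\ge\|x'\|/\sqrt3$.

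Take $\Lambda$ from Proposition A.1(iii) for this $r$ and the law of $\xi_1$. Let $\lambda\in\Sigma$ be proportional to $\Lambda(s_i,g_i,\xi_i)$ for $i\le n_0$, and zero otherwise. By Chebyshev's inequality and Gaussian tail bounds, the following hold outside an event of probability $Cm^{-1/2}$:

- the three averages in (6) that involve $\Lambda$ have error at most $m^{-1/4}$;
- $\lambda$ is well defined and $\|\lambda\|_\infty\le\ell/m$;
- $\|h\|\le\sqrt m(1+m^{-1/4})$ and $|\mu^T(rg+\xi)|\le m^{-1/4}$.

Since $m\|y\|^2=m\|\lambda\|^2-\theta/\alpha$, the bracket in (7) is then at most
$$\langle\Lambda(s-rG-\xi)\rangle+r\sqrt{\langle\Lambda^2\rangle-\theta/\alpha}+Cm^{-1/8}.$$
Moving $\lambda$ to a nearest point of $\mathcal T$ costs $\lesssim m^{-3/2}$ in expectation. On the exceptional event we use a fixed point of $\mathcal T$. Its bracket has $L^2$-norm $\lesssim1$, so this event contributes $\lesssim m^{-1/4}$.

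Proposition A.1(iii) now yields
$$\mathrm EZ\le t_*-c\left((r-\rho)^2+\|x'\|^2\right)+\delta .$$
Finally, $\big|\|x\|-\rho\big|\le|r-\rho|+\|x'\|$. □

**Lemma III.4.** With high probability, $\max_{\|x\|\le\rho}f(x)\ge t_*-\delta$.

**Proof** We first localize the dual optimizer, on the event of Lemma III.2. For $\|x\|\le\rho$ we have $|(Bx)_i|\le C\sqrt m$. By part (i) of that lemma, no index $i>m^2$ attains the minimum defining $f(x)$. The minimax theorem gives
$$\max_{\|x\|\le\rho}f(x)=\hat\lambda^Tb+\rho\|B^T\hat\lambda\|\tag8$$
for some $\hat\lambda\in\Sigma$ supported on $i\le m^2$. By Carathéodory's theorem we may take $\hat\lambda$ with at most $m+2$ nonzero entries.

If (8) exceeds $t_*$, there is nothing to prove. Otherwise $\hat\lambda^Ts\le C$ and $\|B^T\hat\lambda\|\le C$, so $\|\hat\lambda\|\le\ell/\sqrt m$ by Lemma III.2(iii).

Let $\mathcal L$ be the set of nonnegative vectors $\lambda$ with entries in $m^{-4}\mathbb Z$, with at most $m+2$ nonzero entries, all at indices $i\le m^2$, and with
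$$1-m^{-2}\le\mathbf 1^T\lambda\le1,\qquad\|\lambda\|\le\ell/\sqrt m .$$
Rounding $\hat\lambda$ down gives a member of $\mathcal L$. Let $\mathcal S$ be a minimal $m^{-2}$-net inside $\{x:\|x\|=\rho,\ \|x\|_\infty\le\ell/\sqrt m\}$. Both sets are deterministic, and $\log(|\mathcal L||\mathcal S|)\lesssim m$. By (8) and Lemma III.2(ii), it suffices to prove that, with high probability,
$$\min_{\lambda\in\mathcal L}\max_{x\in\mathcal S}L(x,\lambda)\ge t_*-\delta .$$

Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ is the restriction to $J=\{i:\lambda_i>m^{-7/8}\}$. The bound on $\|\lambda\|$ gives
$$|J|\lesssim m^{3/4},\qquad|\mathbf 1^T\lambda''-1|\le\delta .$$
Group $\mathcal L$ into classes according to $\lambda'$. The logarithm of their number is $\lesssim m^{3/4}$. By (5), it remains to show $\mathrm EZ\ge t_*-\delta$, where $Z$ is the min-max over one class.

Let $y'$ and $y''$ be the restrictions of $\lambda-\mu$ to $J$ and to its complement. Then $y'$ is constant on the class, and $\|y''\|_\infty\le m^{-7/8}$. Condition on the rows of $A$ in $J$, and apply Proposition B.1 to $-L$ with outer variable $y''$. This gives
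$$\mathrm EZ\ge\mathrm E\min_\lambda\max_{x\in\mathcal S}\left[\lambda^Ts-y'^TAx-\rho g^Ty''+\|y''\|h^Tx\right]-\delta .$$

Choose the point $x=x(h)\in\mathcal S$ that maximizes $h^Tx$. The term $y'^TAx(h)$ is constant on the class and has mean zero. The vector $\rho h/\|h\|$ has supremum norm at most $\ell/\sqrt m$, except with probability $e^{-c\ell^2}$. Hence $\mathrm E|h^Tx(h)-\rho\sqrt m|\le C$.

Put $z=\lambda''-\mu$. The difference $y''-z$ is constant on the class and has norm at most $\sqrt{|J|}/N\lesssim m^{-5/8}$. Since $\|y''\|\lesssim m^{-1/2}$, we obtain
$$\mathrm EZ\ge\mathrm E\min_\lambda\left[\lambda''^Ts-\rho g^Tz+\rho\sqrt m\,\|z\|\right]-\delta .$$

Let $\mathbf V$ have entries $(\tau+\rho g_i-s_i)_+$, and put $v=\mathbf V-(\mu^T\mathbf V)\mathbf 1$. Then $\mu^Tv=0$ and $\|v\|^2=\|\mathbf V\|^2-\theta(\mathbf 1^T\mathbf V)^2/N$. By (4) and (6),
$$\mathrm E\big|\|v\|-\rho\sqrt m\big|\le C,\qquad\mathrm E|\mu^T\mathbf V-\theta M/\alpha|\le Cm^{-1/2}.$$
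We may thus replace $\rho\sqrt m$ by $\|v\|$ at cost $\delta$. Since $\|v\|\|z\|\ge v^Tz=v^T\lambda''$, the resulting bracket is at least
$$\lambda''^T(s-\rho g+v)+\rho g^T\mu\ \ge\ (\tau-\mu^T\mathbf V)\,\mathbf 1^T\lambda''+\rho g^T\mu .$$
The minimum of the right side over the class has expectation at least $t_*-\delta$. □

Concavity turns the two lemmas into a statement about the optimizer.

**Theorem III.5.** With probability at least $1-Cm^{-1/2}$,
$$\left|\frac{\alpha\|\tilde p\|}{\sqrt{12}}-\rho\right|\le m^{-1/17}\qquad\text{and}\qquad|\max f-t_*|\le m^{-1/17}.$$

**Proof** Take a common $\delta$ in Lemmas III.3 and III.4. The set $\{f\ge t_*-\delta\}$ is convex. It meets the ball of radius $\rho$ and misses the sphere of radius $\rho+1$, so it lies inside that sphere. By Lemma III.3, each of its points satisfies
$$(\|x\|-\rho)^2\le2\delta/c,\qquad f(x)\le t_*+\delta .$$
Since $t_*\le\alpha/2$, (1) shows that $\hat x$ belongs to this set. Finally, $\sqrt\delta\lesssim m^{-1/16}$. □

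The argument tolerates a residual mixing of uniform sources, even one that depends on the data.

**Corollary III.6.** Let $\theta=0$. With high probability, the following holds for every invertible $H$ such that $H^{-1}e_j=e_j+z$ with $z_j=0$ and $\|z\|\le c$. The normal $p$ of the optimal hyperplane of the points $HX_i$ satisfies
$$\|(H^Tp)_{\setminus j}\|=\frac{\sqrt{12}}\alpha\left(\rho+\mathcal O(\|z\|^{1/2}+m^{-1/17})\right).$$

**Proof** Put $q=(H^Tp)_{\setminus j}$. The condition $p_j=1$ means $(H^Tp)_j=1-q^Tz_{\setminus j}$. So $\alpha q/\sqrt{12}$ solves (1) with row $i$ of $B$ shifted by $-\sqrt3X_{ij}z_{\setminus j}$. The new function $f$ is concave, and it differs from the old one by at most $C\|z\|$ on the ball of radius $\rho+1$. Repeat the last proof with $\delta+C\|z\|$ in place of $\delta$. □

We can also answer the question in [2] about $\mathrm E\|\tilde p\|$.

**Corollary III.7.** Let $\theta=0$. Then $\mathrm E\|\tilde p\|=\infty$ for every $N\ge d$, however ties are broken. On the other hand, for $N\ge Cd$,
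$$\mathrm E\big(\|\tilde p\|\,1_{\{c_j>0\}}\big)=\frac{\sqrt{12}\,\rho}{\alpha}\left(1+\mathcal O(d^{-1/17})\right).$$

**Proof** Appendix C proves the first claim. It also shows that the event $\{c_j>0,\|\tilde p\|>4\}$ contributes at most $Ce^{-cN}$ to the second expectation.

Take $\varepsilon=1$. On the event of Theorem III.5 we have $\max f<\alpha/2$ for large $\alpha$, hence $c_j>0$, and this event gives the main term. If $\|\tilde p\|\le4$, then $\|\tilde p\|\le\sqrt{17}\|\tilde w\|$. By Lemma III.1 and the Cauchy–Schwarz inequality, the remaining part contributes at most $C\alpha^{-1}m^{-1/4}$. □

We now come to the variance of the demixing estimate.

**Theorem III.8.** Let $\theta\in\{0,1\}$, $d\ge2$ and $\mathcal V=\mathrm E\|W-\mathrm EW\|^2$. The off-diagonal entries of $W$ have mean zero, and the following hold.

(a) For all $N\ge3d$, with absolute constants,
$$c\,\frac{d^3}{N^2}\le\mathcal V\le C\,\frac{d^3}{N^2},\qquad c\,\frac{d^2}{N^2}\le1-\mathrm EW_{jj}\le C\,\frac{d^2}{N^2}.$$

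(b) Let $\alpha=N/(d-1)\ge2-\theta+\varepsilon$, let $\rho$ be given by (4), and put $\omega=\omega_\theta(\alpha)=12\rho^2/(\alpha^2+12\rho^2)$. Then, with constants depending on $\varepsilon$ only,
$$\mathcal V=d\,\omega\left(1+\mathcal O(d^{-1/17})\right),\qquad1-\mathrm EW_{jj}=\big(1-\sqrt{1-\omega}\big)\left(1+\mathcal O(d^{-1/17})\right).$$

(c) Let $a\approx0.6388$ be the unique real root of $a^3\Phi(a)=(1-a^2)\phi(a)$. If $d\to\infty$ and $N/d\to\infty$, then
$$\frac{N^2}{d^3}\,\mathcal V\longrightarrow\kappa=24\pi a^4e^{a^2}\approx18.89 .$$

**Proof** Reflecting a coordinate $k\ne j$ preserves the law of the points $X_i$ and changes the sign of $w_k$. Hence $\mathrm E\tilde w=0$ and
$$\mathcal V=d\left(\mathrm E\|\tilde w\|^2+\operatorname{Var}w_j\right).$$

We have $\|\tilde w\|^2=12\|\hat x\|^2/(\alpha^2+12\|\hat x\|^2)$. Moreover, $c\alpha^{-2}\le\omega\le C\alpha^{-2}$ and $1-\omega\ge c$. Use Theorem III.5, and on its exceptional event use Lemma III.1 with the Cauchy–Schwarz inequality. This gives
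$$\mathrm E\big|\|\tilde w\|^2-\omega\big|\le C\omega\,m^{-1/17}.\tag9$$
Since $w_j=\sqrt{1-\|\tilde w\|^2}$, both $|w_j-\sqrt{1-\omega}|$ and its square are at most $C\big|\|\tilde w\|^2-\omega\big|$. This proves (b). Part (c) follows from (b) and Proposition A.1(ii), because $12a^4/\phi(a)^2=\kappa$.

For (a), note that $\frac12\|\tilde w\|^2\le1-w_j\le\|\tilde w\|^2$. It therefore suffices to show that $\mathrm E\|\tilde w\|^2$ has order $d^2/N^2$. The upper bound follows from Lemma III.1. For $d$ above an absolute constant, the lower bound follows from (9) with $\varepsilon=1$.

For the finitely many remaining $d$, consider the event
$$b_2\le\alpha/2,\qquad b_2-b_1\ge1/m,\qquad|B_{11}|\ge\tfrac12 .$$
Its probability is at least $c$, since $N\ge6$. On this event, the point $x=-\operatorname{sgn}(B_{11})e_1/(\sqrt{12}\,m)$ satisfies $\min\{f(x),\alpha/2\}\ge b_1+c/m$. But $f(\hat x)\le b_1+\sqrt{3m}\|\hat x\|$. Hence $\|\tilde p\|\ge c/(N\sqrt m)$, which gives the lower bound. □

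Thus ranking does not affect the leading term when $1\ll d\ll N$. It does affect it in the proportional regime: by Proposition A.1, $\omega_0(\alpha)\to1$ as $\alpha\downarrow2$, while $\omega_1(\alpha)$ stays bounded away from 1.

## IV. Conclusion

The bound $\mathcal O(N^{-2+2\beta})$ of [2] has been replaced by the exact order in both parameters and by the leading term in growing dimension, for known and for empirically removed margins.

Like the theorem it improves, Theorem III.8 concerns one iteration on unmixed input. Mixed input is covered only by Corollary III.6, for uniform sources without ranking. We prove nothing about global convergence of the algorithm, and we do not claim that the exponent $1/17$ is optimal.

## Appendix

### A. The scalar equations

For $\Lambda\ge0$ with $\langle\Lambda\rangle=1$, put
$$\Psi(\Lambda;r,\xi)=\langle\Lambda(s-rG-\xi)\rangle+r\sqrt{\langle\Lambda^2\rangle-\theta/\alpha}.$$

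**Proposition A.1.**

(i) For $\alpha>2-\theta$, system (4) has exactly one solution, and $t_*\le\alpha/2$. For $\alpha\ge2-\theta+\varepsilon$, we have $|\tau|,\rho,1/\rho,M,1/M\le C$.

(ii) As $\alpha\to\infty$, $\rho_\theta(\alpha)\to a^2/\phi(a)$, with $a$ as in Theorem III.8. As $\alpha\downarrow2$, $\rho_0(\alpha)\to\infty$.

(iii) Let $K\ge\rho$ and $0\le r\le K$. Let $\xi$ be symmetric and independent of $G$, with $\gamma=\mathrm E|\xi|\le K$. Define $\Lambda=(V+u)/M$, where
$$u=\eta\,1_{\{s\le1,\ \tau+\rho G\ge2\}}\left[(r-\rho)(s-\tfrac12)+\gamma\operatorname{sgn}\xi\right].$$
There are $\eta,c>0$, depending only on $K$ and $\varepsilon$, such that $\Lambda\ge0$, $\langle\Lambda\rangle=1$ and
$$\Psi(\Lambda;r,\xi)\le t_*-c\left((r-\rho)^2+\gamma^2\right).$$

**Proof** We prove all claims for an arbitrary solution, and uniqueness last.

*Existence and bounds.* For $\rho>0$ and $\alpha\in(1,\infty]$, the first equation of (4) determines $\tau$ continuously. Let $Q=(\langle V^2\rangle-\theta M^2/\alpha)/\rho^2$, so that the second equation reads $Q=1$. Consider sequences with $\alpha\to\alpha_*\in(2-\theta,\infty]$, and put $k=\tau/\rho$.

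- If $\rho\to0$, then $\tau\to1$ and $\rho^2Q\to\frac13-\theta/(4\alpha_*)>0$. So $Q\to\infty$. This uses only $\alpha_*>1$.
- If $\rho\to\infty$ and $\alpha_*=\infty$, then $k\to-\infty$, because $1\ge\min\{\alpha,\rho\}\Phi(k-1)$. Hence $Q\le\sup_{v\le k}\mathrm E[(v+G)^2\mid v+G>0]\to0$.
- If $\rho\to\infty$ and $\alpha_*<\infty$, then $k\to k_*=\Phi^{-1}(1/\alpha_*)$ and
$$Q\to\frac{\mathrm E(k_*+G)_+^2-\theta\,(\mathrm E(k_*+G)_+)^2}{\Phi(k_*)}<1 .$$
For $\theta=0$ the inequality holds because $k_*<0$ and $\mathrm E(k_*+G)_+^2=\Phi(k_*)+k_*\mathrm E(k_*+G)_+$. For $\theta=1$ it is the Gaussian Poincaré inequality, which is strict for non-affine functions.

The intermediate value theorem now gives a solution. The same limits show that the solutions with $\alpha\in[2-\theta+\varepsilon,\infty]$ form a compact set on which $\rho>0$. This gives the bounds in (i).

If $\theta=0$, the choice $\tau=\alpha/2$ would give $\langle1_{\{V>0\}}\rangle=\alpha/2>1$, so $t_*=\tau<\alpha/2$. If $\theta=1$, then $M/\alpha\ge\tau-\alpha/2$, so again $t_*\le\alpha/2$.

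*Limits.* Every limit point as $\alpha\to\infty$ solves (4) with $\alpha=\infty$, that is,
$$\rho\,\mathrm E(k+G)_+=1,\qquad\rho\,\mathrm E(k+G)_+^3=3 .$$
The two expectations equal $k\Phi(k)+\phi(k)$ and $(k^3+3k)\Phi(k)+(k^2+2)\phi(k)$. Hence
$$k^3\Phi(k)-(1-k^2)\phi(k)=0 .$$
The left side tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$, and its derivative is $3k\,\mathrm E(k+G)_+$. It therefore has exactly one root $a$, and $\rho=a^2/\phi(a)$.

For $\theta=0$ and $\alpha=2$, the first equation forces $\tau=1$. By symmetry $\langle V^2\rangle=\rho^2+\frac13$, so there is no solution. Since $\rho\to0$ was excluded above, $\rho_0(\alpha)\to\infty$ as $\alpha\downarrow2$.

*The test function.* On the support of $u$ we have $V\ge1$, so $\Lambda\ge0$ for small $\eta$. Also $\langle u\rangle=0$, so $\langle\Lambda\rangle=1$. By (4) and concavity of the square root,
$$M\sqrt{\langle\Lambda^2\rangle-\theta/\alpha}=\sqrt{\rho^2+2\langle uV\rangle+\langle u^2\rangle}\le\rho+\frac{\langle uV\rangle}\rho+\frac{\langle u^2\rangle}{2\rho}.$$
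On the support of $\Lambda$ we have $s=\tau+\rho G-V$. Gaussian integration by parts gives $\langle VG\rangle=\rho$, and $\langle V\xi\rangle=0$ by independence. Substituting these identities,
$$M(\Psi-t_*)\le\Big\langle u\Big(\frac{(r-\rho)(\tau-s)}\rho-\xi\Big)\Big\rangle+\frac r{2\rho}\langle u^2\rangle .$$
With $\pi_0=P(\tau+\rho G\ge2)\ge c$, the right side is at most
$$-\eta\pi_0\Big(\frac{(r-\rho)^2}{12\rho}+\gamma^2\Big)+\frac{r\eta^2\pi_0}{2\rho}\Big(\frac{(r-\rho)^2}{12}+\gamma^2\Big).$$
A small $\eta$ gives (iii).

*Uniqueness.* The form $\langle\chi\chi'\rangle-\theta\langle\chi\rangle\langle\chi'\rangle/\alpha$ is positive semidefinite. For every $\Lambda\ge0$ with $\langle\Lambda\rangle=1$, the Cauchy–Schwarz inequality for this form gives
$$\Psi(\Lambda;\rho,0)\ge\langle\Lambda(s-\rho G+V)\rangle-\theta M/\alpha\ge t_* .$$
Suppose that a second solution has $\rho'\ne\rho$ and value $t_*'$. Part (iii), with $r=\rho'$ and $\xi=0$, gives a $\Lambda$ with $t_*'\le\Psi(\Lambda;\rho',0)<t_*$. Exchanging the two solutions gives a contradiction. □

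### B. Comparison with a Gaussian problem

**Proposition B.1.** Let $\mathcal S,\mathcal T$ be finite subsets of Euclidean spaces of arbitrary dimensions, with $\log(|\mathcal S||\mathcal T|)\lesssim m$. Suppose that all $x\in\mathcal S$ and $y\in\mathcal T$ satisfy
$$\|x\|\|y\|\lesssim m^{-1/2},\qquad\|x\|_\infty\|y\|_\infty\lesssim m^{-11/8}.$$
Let $A$ have i.i.d. entries uniform on $[-\sqrt3,\sqrt3]$, and let $g,h$ be independent standard Gaussian vectors. Then, for large $m$ and every function $\psi=\psi(x,y)$,
$$\mathrm E\max_x\min_y\left[y^TAx+\psi\right]\le\mathrm E\max_x\min_y\left[\|x\|g^Ty+\|y\|h^Tx+\psi\right]+\delta,$$
where $\delta$ depends neither on $\psi$ nor on the dimensions.

**Proof** Let $\Gamma$ be a standard Gaussian matrix, independent of $A$ and $G$. Gordon's theorem [13], in the form used in [14], states that
$$\max_x\min_y\,[y^T\Gamma x+\|x\|\|y\|G+\psi]$$
is stochastically dominated by the max-min on the right side of the claim. Dropping the term in $G$ costs $\lesssim m^{-1/2}$ in expectation. It remains to replace $\Gamma$ by $A$.

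Put $\beta=m^{9/8}$ and define
$$U(x)=-\frac1\beta\log\sum_ye^{-\beta(y^TAx+\psi)},\qquad\Theta(A)=\frac1\beta\log\sum_xe^{\beta U(x)} .$$
Then $\Theta$ differs from the max-min by at most $\log(|\mathcal S||\mathcal T|)/\beta\le\delta$. Define a probability measure $\pi$ on $\mathcal S\times\mathcal T$ by
$$\pi(x)\propto e^{\beta U(x)},\qquad\pi(y\mid x)\propto e^{-\beta(y^TAx+\psi)} .$$
Let $\partial=\partial_{ik}$ be the derivative in one matrix entry. Put $\zeta=y_ix_k$ and $\bar\zeta=\mathrm E_\pi[\zeta\mid x]$. Then
$$\partial\Theta=\mathrm E_\pi\zeta,\qquad\partial\log\pi=\beta(2\bar\zeta-\zeta-\mathrm E_\pi\zeta),\qquad\partial\bar\zeta=-\beta\operatorname{Var}_\pi(\zeta\mid x).$$
Differentiating twice more and using the inequalities of Hölder and Jensen gives
$$|\partial^3\Theta|\le C\beta^2\,\mathrm E_\pi|\zeta|^3 .$$
Since $\beta|\zeta|\le1$, changing one entry by at most $\sqrt3$ changes every weight $\pi(x,y)$ by a bounded factor.

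Let $A(t)=\sqrt t\,A+\sqrt{1-t}\,\Gamma$. For smooth $\chi$, a uniform entry satisfies $\mathrm E[A_{ik}\chi(A_{ik})]=\mathrm E[\frac12(3-A_{ik}^2)\chi'(A_{ik})]$. Together with Gaussian integration by parts, this gives
$$\frac{\mathrm d}{\mathrm dt}\mathrm E\Theta(A(t))=\frac14\sum_{i,k}\mathrm E\left[(1-A_{ik}^2)\,\partial_{ik}^2\Theta(A(t))\right].$$
If $A_{ik}$ is replaced by 0 inside $\partial^2_{ik}\Theta$, the $(i,k)$ term vanishes by independence. This replacement changes the term by at most $C\beta^2\,\mathrm E\,\mathrm E_\pi|y_ix_k|^3$, with $\pi$ taken at $A(t)$. Summing over $i$ and $k$, the derivative has modulus at most
$$C\beta^2\max_{x,y}\|x\|_\infty\|y\|_\infty\|x\|^2\|y\|^2\lesssim m^{9/4-11/8-1}=m^{-1/8}.$$
Integrating over $t\in[0,1]$ completes the proof. □

### C. The tail of the unnormalized normal vector

Let $\theta=0$. In the original order of the sample, write $Y_i=X_{ij}$ and $Z_i=(X_i)_{\setminus j}$.

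*The event $c_j=0$.* Let $\Delta$ be the distance from the origin to the convex hull of the $Z_i$. If $\Delta>0$, a separating hyperplane shows that $c_j=0$. If in addition all $Y_i\ge\frac12$, then $\tilde p^TZ_i\le-\frac12$ for all $i$, so $\|\tilde p\|\ge1/(2\Delta)$.

Condition on the differences $Z_i-Z_1$. With positive probability they all have norm at most $\frac14$, and for $N\ge d$ their convex hull $\mathcal K$ almost surely has interior points. Then $Z_1$ is uniform on a subset of the cube that contains the ball of radius $\frac34$, and $\Delta=\operatorname{dist}(-Z_1,\mathcal K)$.

For $u\le\frac12$, the conditional probability of $0<\Delta\le u$ is therefore at least $2^{-m}u$ times the surface area of $\mathcal K$. Hence $\mathrm E(\Delta^{-1}1_{\{\Delta>0\}})=\infty$. The $Y_i$ are independent of the $Z_i$, so $\mathrm E\|\tilde p\|=\infty$.

*The event $c_j>0$.* By optimality, the origin lies in the convex hull of those $Z_i$ whose constraints are active. Almost surely this requires at least $d$ points. Also $c_j\le1$.

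Let $y+q^Tz=t$ be the hyperplane through $X_1,\dots,X_d$. Changing variables from $(Y_1,\dots,Y_d)$ shows that $(t,q)$ has density
$$2^{-d}\,\mathrm E\Big[\,\big|\det(1,Z_i^T)_{i\le d}\big|\prod_{i\le d}1_{\{|t-q^TZ_i|\le1\}}\Big].$$
For $0<t\le1$, the indicators force $|q^TZ_i|\le2$. Rotate $q$ onto a coordinate axis and multiply the corresponding column by $\|q\|$. Hadamard's inequality then bounds the determinant by $(3d)^{d/2}/\|q\|$.

The variable $q^TZ_i$ is log-concave with variance $\|q\|^2/3$, so its density is at most $C/\|q\|$. The density of $(t,q)$ is thus at most $C^dd^{d/2}\|q\|^{-d-1}$. The unit sphere in $\mathbb R^{d-1}$ has area at most $C^dd^{-d/2}$, and integration gives
$$P(0<t\le1,\ \|q\|>u)\le C^du^{-2}.$$

If $\|q\|\ge4$ and $t\le1$, then by (2) a further sample point lies above the hyperplane with probability at least $3/64$. For $u\ge4$ and $N\ge Cd$, a union bound gives
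$$P(c_j>0,\ \|\tilde p\|>u)\le\binom NdC^d\Big(\frac{61}{64}\Big)^{N-d}u^{-2}\le e^{-cN}u^{-2}.$$
Integrating in $u$ yields $\mathrm E\big(\|\tilde p\|\,1_{\{c_j>0,\ \|\tilde p\|>4\}}\big)\le Ce^{-cN}$, as used in Corollary III.7.
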